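# The Optimal Staleness of Pipelined Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelined gradient coding (PGC) tolerates $s$ stragglers among $n$ workers with one gradient evaluation and one upload per worker in each step. Its price is staleness: with fractional repetition, the recovered gradients are on average about $s/2$ steps old. In this paper, we ask how much of this staleness is necessary. For all $s\le n/2$, we show that the least mean age of the recovered gradients, over all placements, schedules and linear codes and against worst-case stragglers, is $\Theta(1+\frac sn\log^2 n)$. In particular, a bounded mean age is possible exactly when $s=O(n/\log^2 n)$. The upper bound is attained by a periodic scheme that mixes fresh, lightly replicated gradients with older, heavily replicated ones in a single upload. It stores $O(s)$ partitions per worker and needs no feedback about stragglers. The lower bound holds even with such feedback and unlimited storage.

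## I. Introduction

In distributed gradient descent (DGD), a dataset is split into $n$ partitions, $n$ workers evaluate gradients on them, and a master adds up the results. A few slow workers, called *stragglers*, can hold up every step. Gradient coding (GC) [1] lets the master proceed without any $s$ workers, but each worker must then evaluate $s+1$ partitions per step.

Su and Li [2] recently removed this overhead by pipelining. In their PGC, a worker evaluates one partition per step and completes its coded gradient with gradients kept from earlier steps. However, the factor saved in computation returns as delay. If a current gradient has age $1$, then PGC with fractional repetition recovers gradients of mean age $(s+2)/2$, and its learning rate must shrink accordingly in the worst case.

Some gradients have to be this old. Only $ns$ evaluations take place in $s$ steps, so some partition is evaluated at most $s$ times, and the workers that did so may all straggle. This argument concerns a single partition, whereas the guaranteed learning rate depends on the *mean* age. We therefore ask: **how fresh can a pipelined gradient code be on average?**

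In this paper, we answer this question up to a constant factor. Let $A^*(n,s)$ be the least mean age that can be guaranteed at every step against any $s$ stragglers. For all $n\ge2$ and $0\le s\le n/2$, we prove

$$A^*(n,s)=\Theta\Big(1+\frac sn\log^2 n\Big).\tag{1}$$

Thus, when half of the workers straggle, the mean age can be reduced from order $n$ to order $\log^2 n$, and no further. Each logarithm comes from one of the two constraints that define PGC. A code must protect the gradients at about $\log n$ time scales. These scales have to share one evaluation per step, and they also have to share one upload per step.

## II. Related Work

Tandon et al. [1] introduced GC and proved that a load of $s+1$ partitions is necessary for exact recovery. Ye and Abbe [3] traded additional load for shorter messages. Approximate codes [4] lower the load but weight the partitions incorrectly. Sequential GC [5] spreads a computation over several rounds under a temporal model of straggling. Our model abstracts the schemes of Su and Li [2], which are the closest to ours. We know of no earlier code in this model with mean age $o(s)$, and of no earlier lower bound on the mean age.

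Age has been studied in coded training before. Ozfatura et al. [6] track the time since each partial computation was last recovered, reorder the computations to reduce it, and evaluate the result numerically. DSAG [7] caches stale gradients at the master, in the spirit of incremental aggregated gradient methods [8]. Neither [6] nor [7] bounds the age against arbitrary stragglers. The idea that average delay can replace maximum delay in a convergence bound is known from asynchronous optimization [9].

Several of our tools have antecedents elsewhere. Protecting older symbols more strongly is the principle of tree codes [10]. The sampling argument in Lemma 4 adapts the random contraction method for counting cuts [11], which was extended to codewords in [12]. Theorem 3 bounds a dimension by counting sign patterns, as in [13].

## III. Preliminary and Motivation

We minimize $F=\frac1n\sum_{k=0}^{n-1}F_k$, where $F_k$ is the loss on partition $D_k$. Let $g_k^{(t)}=\nabla F_k(\beta^{(t)})$ be its gradient at the parameters of step $t$. We write $\log$ for $\log_2$.

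A *pipelined gradient code* operates as follows. At the warm-up step $t=0$, each worker evaluates all partitions that it stores. At each step $t\ge1$, it evaluates $g_k^{(t)}$ for at most one $k$. At every step, worker $j$ uploads one real linear combination $y_j$ of the gradients it has evaluated so far. The schedule and the coefficients may vary with $t$, but they do not depend on the gradient values.

The uploads of an arbitrary set $T$ of at most $s$ workers are lost, and $T$ may change at every step. As in [2], stragglers still perform their evaluations, and the master decodes from the uploads of the current step. It chooses a *decoder* $a\in\mathbb R^n$ that vanishes on $T$ and computes

$$\sum_j a_jy_j=\sum_{k=0}^{n-1}\sum_{l=1}^{t+1}\alpha_{k,l}(a)\,g_k^{(t+1-l)}.$$

Each coefficient $\alpha_{k,l}$ is a linear function of $a$. The decoder is *valid* if $\sum_l\alpha_{k,l}(a)=1$ for every $k$. The update is $\beta^{(t+1)}=\beta^{(t)}-\eta\hat g^{(t)}$, where $\hat g^{(t)}=\frac1n\sum_ja_jy_j$.

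For any $a\in\mathbb R^n$, define

$$\operatorname{age}_k(a)=\max\{l:\alpha_{k,l}(a)\ne0\},$$

with $\max\emptyset=0$. A code has *mean age at most $A$* if, at every step and for every $T$, some valid decoder satisfies $\sum_k\operatorname{age}_k(a)\le nA$. We let $A^*(n,s)$ be the infimum of such $A$ over all codes. Clearly $A^*(n,s)\ge1$, and DGD gives $A^*(n,0)=1$.

A simple example shows that a mean age of order $s$ can be avoided. Suppose that $c=2(s+1)$ divides $n$, and form groups of $c$ workers that rotate through the same $c$ partitions. In each group, $s+1$ workers rotate with phases $0,2,\ldots,2s$ and upload the sum of their last two gradients. The other $s+1$ upload the sum of their last $c$ gradients. A group without stragglers is decoded from the first kind of upload, and any other group from the second. The mean age is at most $2+sc^2/n$.

This is bounded when $s=O(n^{1/3})$. Its weakness is that one straggler makes many partitions much older at once. We next replace this single fallback by a gradual sequence of fallbacks.

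## IV. Pipelined Gradient Coding with Multi-Scale Repetition

### A. Coding Scheme

Assume $n\ge64$ and $1\le s\le n/2$. Let $h\ge0$ be the least integer with $2^{h+6}\ge\min\{32s,n\}$, so that $2^h\le s$ and $2^{h+5}<n$. Let $H$ be the least power of two with $H\ge2(h+1)$. The scheme, which we call PGC-MR, has levels $i=0,\ldots,h$ with parameters

$$q_i=\min\{2^{i+2},H\},\qquad G_i=8q_i,\qquad R_i=\min\{2^{i+6},n\}.$$

Note that $\sum_i1/q_i\le1$, that $G_i<R_i$ and $R_i\ge64$, and that $R_i=2^{i+6}$ for $i<h$.

**Blocks.** At level $i$, cut the list of partitions into consecutive *blocks* of size $G_i$, the last of which may be shorter. Blocks at different levels are regarded as distinct. Since $G_i$ divides $G_{i+1}$, each block below level $h$ lies in a unique *parent* at the next level. The total number $m$ of blocks satisfies

$$m\le\sum_i(n/G_i+1)\le n/8+h+1\le n/4.$$

**Placement.** Distribute the level-$i$ blocks among $2^{i+8}/G_i$ *rounds*, with at most $\lfloor n/R_i\rfloor$ blocks in each. This is possible because the rounds have room for at least $2n/G_i\ge\lceil n/G_i\rceil$ blocks. Each level-$i$ block $v$ is stored on a *team* $\Gamma(v)$ of $R_i$ workers. Teams in the same round are disjoint. They are chosen by Lemma 1 below.

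**Schedule.** Give level $i$ the steps in one residue class modulo $q_i$. The classes can be chosen greedily to be disjoint, because the $q_i$ are nondecreasing powers of two with $\sum_i1/q_i\le1$.

Level $i$ cycles through its rounds and spends $G_i$ of its steps on each. During a round, every team of that round goes through the partitions of its block, and *all its members evaluate the same partition at the same step*. Hence level $i$ evaluates every partition once in every $P_i=2^{i+8}q_i$ steps.

**Encoding.** For a level-$i$ block $v$, let $x_v$ be the sum of the latest gradients that level $i$ has evaluated on the partitions in $v$. Warm-up gradients are used until they are replaced. Every term of $x_v$ has age at most $P_i$, and all members of $\Gamma(v)$ hold the same $x_v$. Worker $j$ uploads

$$y_j=\sum_{v:\,j\in\Gamma(v)}B_{j,v}\,x_v.$$

The matrix $B$ is fixed and generic. That is, every minor that is not identically zero, as a polynomial in the permitted entries, is nonzero. Independent Gaussian entries have this property almost surely.

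**Decoding.** Call $v$ *recoverable* if the unit vector $e_v$ lies in the span of the non-straggling rows of $B$. In that case $x_v$ is a linear combination of the received uploads. Mark every level-$0$ block. Then, going upward, mark the parent of every marked block that is not recoverable. The master adds $x_v$ over all marked recoverable blocks that have no marked recoverable ancestor.

### B. Age Analysis

We bound the mean age through two lemmas. For a set $Z$ of blocks, let $\Gamma(Z)=\bigcup_{v\in Z}\Gamma(v)$ and $R(Z)=\sum_{v\in Z}|\Gamma(v)|$.

**Lemma 1.** *The teams can be chosen so that every nonempty set $Z$ of blocks with $|\Gamma(Z)|\le3n/4$ satisfies $R(Z)<20|\Gamma(Z)|$.*

The set $Z$ may mix levels. This prevents one small set of stragglers from doing its full damage at every level at once.

**Lemma 2.** *With these teams and any set of at most $s$ stragglers, the team sizes of the unrecoverable blocks sum to at most $30s$. Every level-$h$ block is recoverable.*

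Thus the loss of a level-$i$ block can be charged to $\Omega(R_i)$ stragglers. It adds at most $G_{i+1}P_{i+1}=O(H^2R_i)$ to the total age, which leads to the following bound.

**Theorem 1.** *For $n\ge64$ and $1\le s\le n/2$, PGC-MR stores at most $512s$ partitions and gradients per worker. At every step and for any set of at most $s$ stragglers, it recovers exactly one gradient of each partition, with coefficient $1$. Its mean age is at most*

$$2^{10}\Big(1+30\,\frac sn\log^2(2s)\Big).$$

The proofs of Lemmas 1 and 2 and Theorem 1 are in Appendices A, B and C. For $n<64$, every worker can rotate through all partitions and upload the sum of its latest gradients, which gives mean age below $64$. This proves the upper bound in (1).

### C. Convergence Analysis

To show what a small mean age buys, we record a descent estimate of the usual kind, for which we claim no novelty.

**Proposition 1.** *Assume that each $\nabla F_k$ is $L$-Lipschitz and that $\Delta=F(\beta^{(0)})-\inf F$ is finite. Suppose that every $\hat g^{(t)}$ is the average of one gradient per partition, with mean age at most $A$. Then, with $\eta=1/(2LA)$,*

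$$\frac1J\sum_{t=0}^{J-1}\|\nabla F(\beta^{(t)})\|^2\le\frac{4LA\Delta}{J}\qquad\text{for all }J\ge1.$$

The proof is in Appendix D. It needs no similarity between partitions and no randomness of the stragglers. Including the warm-up, PGC-MR therefore reaches $\|\nabla F\|^2\le\varepsilon$ after

$$O\Big(s+\Big(1+\frac sn\log^2(2s)\Big)\frac{L\Delta}{\varepsilon}\Big)$$

evaluations per worker.

For GC and for PGC with fractional repetition, the corresponding factor in front of $L\Delta/\varepsilon$ is of order $s$. The small learning rate of the latter is not an artifact of the analysis. With $c=s+1$ and every $F_k(\beta)=L\beta^2/2$, its recursion is $\beta^{(t+1)}=\beta^{(t)}-\frac{\eta L}c\sum_{l=0}^{c-1}\beta^{(t-l)}$. This has the undamped solution $\cos(\pi t/c)$ already at $\eta L=2c\sin^2\frac\pi{2c}\le\frac{\pi^2}{2c}$.

## V. Lower Bounds for Arbitrary Pipelines

### A. Motivation

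A typical level of PGC-MR receives a $1/H$ share of the steps, so its gradients are $H$ times older than its replication alone would require. It also receives a $1/H$ share of the $n$ equations, so its partitions are lost in blocks of size about $H$. We show that both losses are unavoidable.

A general code has no levels or blocks. We find substitutes for them by choosing, at each scale, a large subspace of $\mathbb R^n$ whose vectors use few and recent gradients.

Let $\mathcal B$ be the set of powers of two in $[n^{1/2},n^{3/4}]$, which we call *scales*, and let $K=|\mathcal B|$. For large $n$, we have $\frac15\log n\le K\le\log n$. At a fixed step $t$ and for a set $S$ of ages, let

$$\mu_k(S)=\sum_{l\in S}\#\{\text{workers that evaluated }D_k\text{ at step }t+1-l\}.$$

By silencing at most $\mu_k(S)$ workers, an adversary forces $\alpha_{k,l}(a)=0$ for all $l\in S$.

### B. Age Analysis

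Call a pair $(k,b)$ with $b\in\mathcal B$ *dense* at step $t$ if some set $S$ of ages has $\mu_k(S)>b$ and $\sum_{l\in S}l\le Kb/128$.

**Lemma 3.** *For large $n$, every schedule has a step $t\in(n,2n]$ at which at most $Kn/8$ pairs are dense.*

Lemma 3 uses only the limit of one evaluation per step. To use the limit of one upload, fix a step and define, for a subspace $V\subseteq\mathbb R^n$,

$$\Lambda_k(V)=\{\operatorname{age}_k(x):x\in V\}\setminus\{0\},\qquad\sigma_k(V)=\sum_{l\in\Lambda_k(V)}l.$$

For a code of mean age at most $A$, put $E=nA$ and $r=\lceil100E/s\rceil$, and let

$$\Psi_b(V)=\dim V-\sum_k\min\Big\{\frac{\sigma_k(V)}{rb},\,8\Big\}.$$

This function takes finitely many values, and its maximum lies in $[0,n]$.

**Lemma 4.** *Let $n$ be large, $s\ge n/\log^2n$ and $A\le\log^2n$. Fix a step $t>n$ and a scale $b\in\mathcal B$, and let $V$ maximize $\Psi_b$. Then at least $n/2$ partitions satisfy both $\mu_k(\Lambda_k(V))>b$ and $\sigma_k(V)<8rb$.*

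In words, the gradients singled out by $V$ must be replicated more than $b$ times in total, for at least half of the partitions. By Lemma 3, their ages then usually sum to $\Omega(Kb)$. Each scale thus uses $\Omega(nK/r)$ of the $n$ available dimensions, which forces $r=\Omega(K^2)$.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that, for all $n\ge2$ and $0\le s<n$,*

$$A^*(n,s)\ge\gamma\,\frac sn\log^2n.$$

The proofs of Lemmas 3 and 4 and Theorem 2 are in Appendices E, F and G. Together with $A^*\ge1$, this completes (1).

The proofs use validity only through $\operatorname{age}_k(a)\ge1$. They therefore cover any decoder that drops no partition, including the averaging decoder for cyclic repetition in [2]. They also cover codes that adapt to past straggler sets, since the adversary can stay idle until the step given by Lemma 3.

### C. Error Analysis

Age counts an old gradient in full even when its coefficient is tiny. We finally show that a logarithm survives under a measure that is continuous in the coefficients. For $\tau\ge1$, let $w_{k,\tau}(a)=\sum_{l>\tau}\alpha_{k,l}(a)$. For a valid decoder,

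$$\sum_kg_k^{(t)}-\sum_ja_jy_j=\sum_k\sum_{\tau=1}^tw_{k,\tau}(a)\big(g_k^{(t+1-\tau)}-g_k^{(t-\tau)}\big).$$

Hence $\|w(a)\|_1$ is exactly the worst-case decoding error over sequences in which each gradient moves by at most $1$ per step.

**Theorem 3.** *Let $n$ be large and $n/\log^2n\le s<n$. For every pipelined gradient code and every step $t>n$, some set of at most $s$ stragglers forces $\|w(a)\|_1>10^{-5}sK$ for all valid decoders $a$.*

The proof is in Appendix H. For PGC-MR, $\|w(a)\|_1=\sum_k(\operatorname{age}_k(a)-1)$. At $s=\lfloor n/2\rfloor$, the optimal error per partition thus lies between $\Omega(\log n)$ and $O(\log^2n)$. We do not determine its exact order.

## VI. Conclusion

We showed that the optimal mean age of a pipelined gradient code is $\Theta(1+\frac sn\log^2n)$ for $s\le n/2$. The result is asymptotic: the constants are large, and we report no experiments. The construction requires team members to compute identical gradients, and we have not bounded the conditioning of its decoder. The lower bounds concern masters that decode from the current step, as in [2], and do not apply to masters that retain earlier uploads.

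## Appendix A: Proof of Lemma 1

Choose the teams of each round uniformly at random subject to being disjoint, independently across all rounds of all levels. Fix a set $Y$ of $y$ workers with $1\le y\le3n/4$, and put $p=y/n$.

Within one round, the union of the teams of a fixed set $Z$ is a uniformly random set of its size. Hence $\Pr[\Gamma(Z)\subseteq Y]\le p^{R(Z)}$. Since $R(Z)\ge2|Z|$ and $m\le n/4$,

$$\sum_{Z:\,R(Z)\ge20y}p^{R(Z)}\le p^{10y}\sum_Zp^{|Z|}=p^{10y}(1+p)^m\le p^{10y}e^{y/4}.$$

There are at most $(e/p)^y$ choices of $Y$. The probability that the lemma fails is therefore at most

$$\sum_{y\ge1}\big(e^{5/4}(3/4)^9\big)^y\le\sum_{y\ge1}0.27^y<1.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

Let $B'$ consist of the rows of $B$ outside $T$. By genericity, its rank equals the size of a maximum matching between blocks and non-straggling members of their teams. By the defect form of Hall's theorem,

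$$\dim\ker B'=\max_Z\big(|Z|-|\Gamma(Z)\setminus T|\big).$$

Let $Z$ attain the maximum. Vectors supported on $Z$ are subject to only $|\Gamma(Z)\setminus T|$ equations, so they already supply a subspace of $\ker B'$ of this dimension. Hence the whole kernel is supported on $Z$, and every block outside $Z$ is recoverable.

If $Z$ is empty, we are done. Otherwise, $|\Gamma(Z)|\le s+|Z|\le3n/4$, because the maximum is nonnegative. Lemma 1 gives

$$R(Z)<20(s+|Z|)\le20s+\tfrac{20}{64}R(Z),$$

so $R(Z)<30s$. Finally, either $R_h=n$ or $R_h\ge32s$. In both cases $Z$ contains no level-$h$ block. $\blacksquare$

## Appendix C: Proof of Theorem 1

A worker evaluates at most $2^{i+8}$ partitions in a period of level $i$, and these are the same in every period. It therefore stores fewer than $2^{h+9}\le512s$ partitions and gradients.

The blocks containing a given partition form a chain, whose top is recoverable by Lemma 2. The lowest recoverable block in the chain is marked. The master selects the highest marked recoverable block in the chain and no other. Thus each partition contributes exactly one gradient, with coefficient $1$.

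Let $u_i$ be the number of unrecoverable level-$i$ blocks. At most $u_i$ blocks are marked at level $i+1$. Hence the total age is at most

$$nP_0+\sum_{i<h}u_iG_{i+1}P_{i+1}=nP_0+64\sum_{i<h}q_{i+1}^2u_iR_i\le2^{10}n+64H^2\cdot30s,$$

where we used Lemma 2. The claim follows from $H<4(h+1)\le4\log(2s)$. $\blacksquare$

## Appendix D: Proof of Proposition 1

Let $d_t=\eta\|\hat g^{(t)}\|$ for $0\le t<J$, and let $d_t=0$ otherwise. Put $d_t^*=\sup_{l\ge1}\frac1l\sum_{i=1}^ld_{t-i}$. The one-sided maximal theorem for sequences [14] gives $\sum_t(d_t^*)^2\le4\sum_td_t^2$.

A gradient of age $l$ differs from the current one by at most $L(l-1)d_t^*$. So $e_t=\|\hat g^{(t)}-\nabla F(\beta^{(t)})\|$ is at most $L(A-1)d_t^*$, and

$$\sum_{t<J}e_t^2\le(1-1/A)^2\sum_{t<J}\|\hat g^{(t)}\|^2\le(1-\eta L)\sum_{t<J}\|\hat g^{(t)}\|^2.$$

By smoothness,

$$F(\beta^{(t+1)})\le F(\beta^{(t)})-\tfrac\eta2\|\nabla F(\beta^{(t)})\|^2+\tfrac\eta2\big(e_t^2-(1-\eta L)\|\hat g^{(t)}\|^2\big).$$

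Summing over $t<J$ proves the claim. $\blacksquare$

## Appendix E: Proof of Lemma 3

For a partition $k$ and a step $t'\in[1,2n]$, let $\mu_{k,t'}$ be the number of workers that evaluate $D_k$ at step $t'$. These numbers sum to at most $2n^2$. For $b\in\mathcal B$, put

$$\ell=Kb/128\le n,\qquad\omega_{k,t'}=\min\{1,2\mu_{k,t'}/b\}.$$

Suppose that $(k,b)$ is dense at $t\in(n,2n]$, with witness $S$. The ages $l\in S$ with $\mu_{k,t+1-l}<bl/(2\ell)$ contribute at most $b/2$ to $\mu_k(S)$. The remaining ages contribute more than $b/2$, so their weights $\omega_{k,t+1-l}$ sum to at least $1$. Each of them satisfies $l\le\ell\,\omega_{k,t+1-l}$.

A fixed pair $(k,t')$ meets this last condition for at most $\ell\,\omega_{k,t'}$ values of $t$. The number of pairs $(k,t)$ for which $(k,b)$ is dense at $t$ is therefore at most

$$\sum_{k,t'}\ell\,\omega_{k,t'}^2=\frac K{128}\sum_{k,t'}\min\{b,\,4\mu_{k,t'}^2/b\}.$$

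For any $\mu\ge0$, the sum of $\min\{b,4\mu^2/b\}$ over all powers of two $b$ is at most $8\mu$, as we see by splitting it at $b=2\mu$. Hence there are at most $\frac K{128}\cdot8\cdot2n^2=Kn^2/8$ dense triples $(k,b,t)$. Averaging over the $n$ values of $t$ completes the proof. $\blacksquare$

## Appendix F: Proof of Lemma 4

Put $\theta=rb$. Since $\Psi_b(V)\ge0$, at most $n/8$ partitions have $\sigma_k(V)\ge8\theta$. The last $b/8$ steps contain at most $nb/8$ evaluations, so at most $n/8$ partitions have $\mu_k(\{1,\ldots,b/8\})>b$. Call $k$ *vulnerable* if

$$\mu_k(\Lambda_k(V))\le b\quad\text{and}\quad\mu_k(\{1,\ldots,b/8\})\le b.$$

It suffices to show that fewer than $n/4$ partitions are vulnerable. We first construct a random subspace that has a fair chance of containing any given vector of small total age. We then attack random vulnerable partitions.

**A random subspace.** For a subspace $X\supseteq V$, define

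$$\Lambda'_k(X)=\Lambda_k(X)\setminus\Lambda_k(V),\qquad Z(X)=\{k:\Lambda_k'(X)\text{ contains an age above }b/8\}.$$

For $\tau\ge1$, define the subspace $Q_{k,\tau}=V+\{x:\operatorname{age}_k(x)<\tau\}$. We claim that

$$\dim X-\dim(X\cap Q_{k,\tau})=\#\{l\in\Lambda_k'(X):l\ge\tau\}.\tag{2}$$

Indeed, let $X_{<l}=\{x\in X:\operatorname{age}_k(x)<l\}$. Then $X_{<l}$ is the kernel of $\alpha_{k,l}$ on $X_{<l+1}$, and it has codimension $1$ there exactly when $l\in\Lambda_k(X)$. Thus $\dim X-\dim X_{<\tau}$ counts the ages $l\ge\tau$ in $\Lambda_k(X)$, and likewise for $V$. Since $X\cap Q_{k,\tau}=V+X_{<\tau}$ and $V\cap X_{<\tau}=V_{<\tau}$, (2) follows.

Choose a multiple $M$ of $n\theta$ with $M\ge\max\{2E,\,n(t+1)\}$. Draw

$$J=(2\lceil\ln n\rceil+1)M/\theta$$

independent uniform pairs $(k,\tau)$ from $\{0,\ldots,n-1\}\times\{1,\ldots,M/n\}$. Let $X_j$ be the intersection of the first $j$ corresponding subspaces $Q_{k,\tau}$, with $X_0=\mathbb R^n$. We will show that every fixed $a$ with $\sum_k\operatorname{age}_k(a)\le E$ satisfies

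$$\Pr\big[a\in X_J\text{ and }|Z(X_J)|\le n^{4/5}\big]\ge\tfrac12n^{-5E/\theta}.\tag{3}$$

**Proof of (3).** Write $l_k=\operatorname{age}_k(a)$. For $X\supseteq V$, let $d(X)=\dim X-\dim V$ and

$$\rho_k(X)=\sum_{l\in\Lambda_k'(X)}\max\{l-l_k,0\},\qquad\rho(X)=\sum_k\rho_k(X).$$

An age $l\ge2l_k$ is at most $2(l-l_k)$, and distinct ages below $2l_k$ sum to at most $2l_k^2$. Hence $\sigma_k(X)-\sigma_k(V)\le2\rho_k(X)+2l_k^2$. From $\Psi_b(X)\le\Psi_b(V)$ we obtain

$$d(X)\le\frac{2\rho(X)}\theta+\sum_k\min\Big\{\frac{2l_k^2}\theta,8\Big\}\le\frac{2\rho(X)}\theta+d_0,\qquad d_0=\frac{4E}{\sqrt\theta}.\tag{4}$$

The second inequality uses $\min\{x,y\}\le\sqrt{xy}$.

Let $\mathcal E$ be the event that every drawn pair has $\tau>l_k$. It implies $a\in X_J$. At most $E$ pairs violate the condition, so for large $n$,

$$\Pr[\mathcal E]\ge(1-E/M)^J\ge e^{-2EJ/M}\ge n^{-5E/\theta}.$$

Condition on $\mathcal E$. The draws remain independent and are uniform on the pairs with $\tau>l_k$. By (2), given $X_j$, the next draw lowers the dimension by at least $\rho(X_j)/M$ in expectation. With (4), this yields

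$$\mathbb E[d(X_{j+1})]-d_0\le\Big(1-\frac\theta{2M}\Big)\big(\mathbb E[d(X_j)]-d_0\big).$$

After the first $2\lceil\ln n\rceil M/\theta$ draws, the expected value of $d$ is thus at most $d_0+1$.

The quantity $\rho(X_j)$ never increases with $j$. So each of the last $M/\theta$ draws lowers the expected dimension by at least $\mathbb E[\rho(X_J)]/M$. Since $d\ge0$, it follows that

$$\mathbb E[\rho(X_J)]\le\theta(d_0+1)=4E\sqrt\theta+\theta.$$

Each $k\in Z(X_J)$ has $l_k+\rho_k(X_J)>b/8$. By Markov's inequality, with conditional probability at least $1/2$,

$$|Z(X_J)|\le\frac8b\big(E+8E\sqrt\theta+2\theta\big)=O(n^{3/4}\log^4n).$$

Here we used $E\le n\log^2n$, $\theta/b\le101\log^4n$ and $b\ge\sqrt n$. For large $n$ the bound is at most $n^{4/5}$, which proves (3).

**The attack.** Suppose that at least $n/4$ partitions are vulnerable. Let $U$ be a list of $u=\lfloor s/(2b)\rfloor$ of them, drawn uniformly and independently of each other and of $X_J$. For each $k\in U$, silence all workers that evaluated $D_k$ at an age in $\Lambda_k(V)\cup\{1,\ldots,b/8\}$. This takes at most $2bu\le s$ workers.

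Let $a_U$ be a valid decoder for these stragglers with total age at most $E$. For each $k\in U$, the number $\operatorname{age}_k(a_U)$ is nonzero, so it lies outside $\Lambda_k(V)$ and exceeds $b/8$. Hence $a_U\in X_J$ implies $U\subseteq Z(X_J)$. Applying (3) for each fixed $U$, and then conditioning on $X_J$ instead, we get

$$\tfrac12n^{-5E/\theta}\le\Pr\big[U\subseteq Z(X_J),\ |Z(X_J)|\le n^{4/5}\big]\le(4n^{-1/5})^u\le n^{-u/6}.$$

Therefore $u/6\le5E/\theta+1\le s/(20b)+1$. However, $s/b\ge n^{1/4}/\log^2n$ tends to infinity. For large $n$ we thus have $u/6\ge s/(18b)>s/(20b)+1$, a contradiction. $\blacksquare$

## Appendix G: Proof of Theorem 2

Consider a code of mean age at most $A$. Since $A\ge1$ and $\gamma$ may be taken small, we can assume that $n$ is large, $s\ge n/\log^2n$ and $A\le\log^2n$.

Fix the step given by Lemma 3. For every power of two $b$, let $\psi_b=\max_V\Psi_b(V)$. This sequence is nondecreasing and lies in $[0,n]$.

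At least $K/2$ scales $b\in\mathcal B$ have at most $n/4$ dense pairs. Fix such a scale and a maximizer $V$ of $\Psi_b$. By Lemma 4 and the definition of a dense pair, at least $n/4$ partitions satisfy

$$Kb/128<\sigma_k(V)<8rb.$$

Passing from $b$ to $2b$ halves the term subtracted for each of these partitions and increases no other subtracted term. Hence

$$\psi_{2b}\ge\Psi_{2b}(V)\ge\psi_b+\frac n4\cdot\frac{Kb/128}{2rb}=\psi_b+\frac{nK}{1024r}.$$

Summing over these scales gives $nK^2/(2048r)\le n$. Since $E\ge n>s$, we have $r\le101E/s$. Therefore

$$A=\frac En\ge\frac sn\cdot\frac{K^2}{101\cdot2048},$$

and $K\ge\frac15\log n$ completes the proof. $\blacksquare$

## Appendix H: Proof of Theorem 3

Suppose that every straggler set has a valid decoder with $\|w(a)\|_1\le E'=10^{-5}sK$, and fix one for each set. For $b\in\mathcal B$, let $C_b$ be the set of partitions with $\mu_k(\{1,\ldots,2b\})\le4b$. Counting evaluations gives $|C_b|\ge n/2$.

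For each scale $b$, draw $N_0=\lceil100n/K\rceil$ *probes* $p=(k,\tau)$ independently and uniformly from $C_b\times\{b+1,\ldots,2b\}$. Give each probe an independent fair bit $\xi_p$, and write $b_p$ for its scale. There are $N=KN_0\in[100n,101n]$ probes in total.

Using only the bits, split the probes of scale $b$ with $\xi_p=1$ into batches of size at most $\lfloor s/(4b)\rfloor$. For large $n$, at most $5bN_0/s$ batches are needed. For a batch $I$ of scale $b_I$, silence the at most $s$ workers that evaluated its partitions in the last $2b_I$ steps. The resulting decoder $a_I$ has $w_p(a_I)=1$ for every $p\in I$.

Put $x=\sum_Ia_I/b_I$. By linearity,

$$b_pw_p(x)=\xi_p+\nu_p,\qquad\nu_p=b_p\sum_{I\not\ni p}\frac{w_p(a_I)}{b_I}.$$

Given the bits, a probe outside $I$ is independent of $a_I$ and uniform on at least $nb_p/2$ coordinates. The coordinates used by different scales are disjoint, and $\sum_I1/b_I\le5N/s$. Hence

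$$\mathbb E\sum_p|\nu_p|\le\frac{5N}s\cdot\frac{2N_0E'}n\le\frac{1010NE'}{sK}<\frac N{80}.$$

By Markov's inequality, with probability at least $1/2$ there are at most $N/20$ probes with $|\nu_p|\ge1/2$. In that case, $\xi$ is within Hamming distance $N/20$ of the pattern $(\mathbf 1[b_pw_p(x)>1/2])_p$.

Now condition on the probes, which leaves $\xi$ uniform. As $x$ ranges over $\mathbb R^n$, there are at most $\sum_{i\le n}\binom Ni$ such patterns. Indeed, shrinking $x$ slightly preserves its pattern and moves it into an open region of an arrangement of at most $N$ hyperplanes. Writing $H_2$ for the binary entropy, the probability that $\xi$ is this close to any pattern is at most

$$2^{N(H_2(1/100)+H_2(1/20)-1)}<2^{-0.6N}<\tfrac12,$$

a contradiction. $\blacksquare$
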